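# A short proof of the Hirsch bound for the fractional stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Michini and Sassano proved that the *fractional stable set polytope* of a simple graph has combinatorial diameter at most the number of nodes, and deduced that it satisfies the Hirsch bound. Their argument rests on a description of bases and pivots by subgraphs. We give a short proof that uses neither bases nor pivots. Given two vertices, either a single step from one of them places the pair in a face of smaller dimension, or their midpoint is half-integral and the smallest face containing them is a cube. The same proof shows that every nonempty face of this polytope has diameter at most its dimension and satisfies the Hirsch bound.

**Keywords** Combinatorial diameter · Hirsch bound · Fractional stable set · Half-integrality

**Mathematics Subject Classification** 52B05 · 90C27 · 90C57

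## 1 Introduction

The *distance* between two vertices of a polytope is the least number of edges in a path joining them, and the largest such distance is the *combinatorial diameter*. A $d$-dimensional polytope with $f$ facets satisfies the *Hirsch bound* if its diameter is at most $f-d$. Hirsch conjectured that this always holds. Klee and Walkup [6] refuted the version for unbounded polyhedra, and Santos [12] the version for polytopes. The bound does hold for several natural families, among them dual transportation polyhedra [2] and $(0,1)$-polytopes. For the latter, Naddef [9] also showed that the diameter is at most the dimension. Kleinschmidt and Onn [7] extended his argument to lattice polytopes, obtaining the bound $2d$ when all vertices are $(0,\frac12,1)$-valued. Del Pia and Michini [4] lowered this to $\lfloor 3d/2\rfloor$, which is best possible for that class.

The fractional stable set polytope FSTAB($G$) of a graph $G=(V,E)$ has $(0,\frac12,1)$-valued vertices and dimension $|V|$. Michini and Sassano [8] proved that its diameter is nevertheless at most $|V|$, and that it satisfies the Hirsch bound. They represent bases by spanning subgraphs and translate pivots into operations on these subgraphs. They then use these operations to reach the all-$\frac12$ point on suitable induced subgraphs, and assemble the final path from four blocks of moves. More recently, Del Pia and Xu [5, Theorem 7] obtained the bound $|V|$ for the standard relaxation of the Boolean quadric polytope of $G$, by an induction in which fractional nodes are rounded along spanning trees. FSTAB($G$) is affinely isomorphic to a face of that relaxation. Their bound does not by itself pass to this face, because a short path may leave it.

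We give a short proof of the theorem of Michini and Sassano, together with its corollaries, for every simple graph. Apart from textbook facts on polytopes, it is self-contained. We do not reprove their results on bases and pivots, which are not needed here.

Two of our ingredients come from earlier work. The first is the inductive step of Naddef and of Kleinschmidt and Onn, which improves one coordinate until both vertices lie in a smaller face. We use it in the form given in [4, Claim 3]. The second is the cube spanned by two *integer* vertices. It underlies the adjacency criteria of Chvátal [3] and Padberg [11], and it appears explicitly in [5, Theorem 3]. Our observation is that the inductive step applies unless the midpoint of the two vertices is half-integral, and that the smallest face through *any* half-integral point of FSTAB($G$) is a cube. Together these two facts cover all pairs of vertices.

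Graphs are finite, simple and undirected, and need not be connected. For $U\subseteq V$, the subgraph induced by $U$ is $G[U]$. A vector is *half-integral* if all its entries lie in $\{0,\frac12,1\}$. A *cube* is a polytope affinely isomorphic to $[0,1]^k$ for some $k\ge0$. Its dimension and its diameter both equal $k$.

Section 2 introduces FSTAB($G$) and recalls why its vertices are half-integral. Section 3 describes the faces through half-integral points. Section 4 contains the diameter theorem and its consequences, including the Hirsch bound.

## 2 The fractional stable set polytope

For a graph $G=(V,E)$, the polytope FSTAB($G$) consists of the vectors $w\in\mathbb R^V$ such that

$$w_u+w_v\le 1\qquad\forall\, uv\in E, \tag{1}$$

$$0\le w_u\le 1\qquad\forall\, u\in V. \tag{2}$$

It contains the origin and the unit vectors, so its dimension is $|V|$.

We use two standard facts, valid for every polytope $P$ given by linear inequalities (see, e.g., [13, Lectures 2 and 3]).

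(i) The smallest face $F(z)$ containing a point $z\in P$ consists of the points of $P$ at which every inequality tight at $z$ is also tight. For $x,y\in P$, the smallest face containing both is $F(\frac{x+y}{2})$.

(ii) If $x$ is a vertex of a face $F$ of $P$ and does not maximize the linear function $c$ over $F$, then $F$ has a vertex $x'$ adjacent to $x$ with $cx'>cx$. Vertices and edges of $F$ are also vertices and edges of $P$.

The next lemma is classical [1, 10]. We include a compact form of the usual perturbation proof.

**Lemma 1** *Every vertex of* FSTAB($G$) *is half-integral.*

*Proof* Let $x$ be a vertex, and put $r_u=x_u(1-x_u)(1-2x_u)$ for $u\in V$. Then $r_u=0$ whenever $x_u\in\{0,1\}$, and $r_u+r_v=0$ whenever $x_u+x_v=1$. Thus every inequality tight at $x$ stays tight at $x\pm\varepsilon r$, and both points lie in FSTAB($G$) for small $\varepsilon>0$. Since $x$ is a vertex, $r=0$. □

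## 3 Faces through half-integral points

The point $z$ in the following lemma need not be a vertex.

**Lemma 2** *If $z\in\mathrm{FSTAB}(G)$ is half-integral, then $F(z)$ is a cube.*

*Proof* Let $H=\{u\in V: z_u=\frac12\}$. We claim that $F(z)$ is the set of all $w\in[0,1]^V$ satisfying

$$w_u=z_u\quad\forall\,u\notin H,\qquad\qquad w_u+w_v=1\quad\forall\,uv\in E(G[H]). \tag{3}$$

These equations come from inequalities tight at $z$, so they hold on $F(z)$. Conversely, let $w\in[0,1]^V$ satisfy (3). By (i), only the edges $uv$ outside $G[H]$ remain to be checked. Such an edge has an end, say $u$, with $z_u=0$. Hence $w_u+w_v=w_v\le1$, and if equality holds at $z$, then $w_v=z_v=1$. This proves the claim.

By (3), $F(z)$ is a Cartesian product with one factor for each connected component of $G[H]$, the other coordinates being constant. Within a component, any one coordinate determines all the others. Each factor is therefore a point or a segment, and the product is a cube. □

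## 4 The diameter of the fractional stable set polytope

**Theorem 1** *Let $x$ and $y$ be vertices of* FSTAB($G$), *and let $F$ be the smallest face containing both. Then $x$ and $y$ are joined by a path of at most $\dim F$ edges of $F$.*

*Proof* We use induction on $\dim F$. Let $z=\frac{x+y}{2}$, so that $F=F(z)$.

If $z$ is half-integral, then $F$ is a cube by Lemma 2, and its diameter is $\dim F$. This includes the base case $x=y$.

Otherwise, by Lemma 1, there is a node $u$ such that exactly one of $x_u$ and $y_u$ equals $\frac12$. After exchanging $x$ and $y$ if necessary, we have $x_u=\frac12$ and $y_u\in\{0,1\}$. Apply (ii) to the function $w\mapsto w_u$ if $y_u=1$, and to $w\mapsto -w_u$ if $y_u=0$. We obtain a neighbor $x'$ of $x$ in $F$ such that $x'_u$ lies strictly on the same side of $\frac12$ as $y_u$. By Lemma 1, $x'_u=y_u$.

Since $y_u\in\{0,1\}$, the set $\{w\in F: w_u=y_u\}$ is a face of $F$. It contains $x'$ and $y$ but not $x$, so its dimension is less than $\dim F$. By induction, $x'$ and $y$ are joined by a path of at most $\dim F-1$ edges of $F$. Adding the edge $xx'$ completes the proof. □

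The main theorem of Michini and Sassano [8, Theorem 6 and Corollary 3] follows at once.

**Corollary 1** *Every nonempty face of* FSTAB($G$) *has diameter at most its dimension. In particular, the combinatorial diameter of* FSTAB($G$) *is at most $|V|$.*

The Hirsch bound requires only a standard count of facets.

**Corollary 2** *Every nonempty face of* FSTAB($G$), *including* FSTAB($G$) *itself, satisfies the Hirsch bound.*

*Proof* Let $Q$ be a face of dimension $d$ with $f$ facets, regarded as a full-dimensional polytope in its affine hull. Let $x$ and $y$ be vertices of $Q$, and let $k$ be the dimension of the smallest face containing both. The normals of the facets of $Q$ through $y$ have rank $d$, while the normals of those through both $x$ and $y$ have rank $d-k$. So at least $k$ facets contain $y$ but not $x$. At least $d$ further facets contain $x$, and hence $f\ge d+k$. By Theorem 1, the distance between $x$ and $y$ in $Q$ is at most $k\le f-d$. □

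Finally, we recover the explicit bounds of [8, Corollaries 2 and 4].

**Corollary 3** *Let $Z$ be the set of isolated nodes of $G$. The combinatorial diameter of* FSTAB($G$) *is at most $|Z|+\min\{|V\setminus Z|,|E|\}$.*

*Proof* For $u\notin Z$, the inequality $w_u\le1$ follows from (1) and nonnegativity. Thus FSTAB($G$) has at most $|V|+|E|+|Z|$ facets, and Corollary 2 bounds its diameter by $|E|+|Z|$. Corollary 1 bounds it by $|V|=|Z|+|V\setminus Z|$. □
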